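\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\dist}{dist}

\title[Resolution limits of the ADRT]{Resolution limits and a free log-normal law for the approximate discrete Radon transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The approximate discrete Radon transform (ADRT) sums an $N\times N$ image over
dyadic digital lines.  For straight lines, ramp-filtered backprojection with
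cutoff frequency $\Omega$ returns exactly the low-pass part of the image.  We
determine when this stays true for the ADRT as $N\to\infty$.  In operator norm
it does if and only if $\Omega\log N\to0$.  In relative mean square, and among
cutoffs $\Omega\to0$, it does if and only if $\Omega^2\log N\to0$.  When
$\Omega^2\log N$ has a finite positive limit, the eigenvalues of the filtered
normal operator have a limiting distribution.  It is an explicit mixture of
free log-normal laws, although the ADRT contains no randomness.  At a single
offset frequency $\omega$ of this order, with the fractional part of
$\pi/\omega$ held fixed, the limit depends on the binary digits of that
fractional part: a normal number gives the free log-normal law, and a dyadic
rational gives the moments of the classical one.
\end{abstract}
\maketitle

\section{Introduction}

The ADRT \cite{Gotz96,Brady98}, also known as the fast Hough transform, sums an
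$N\times N$ image along dyadic digital lines, which it builds in $n=\log N$
levels (logarithms are to base two).  Write $R^n$ for the full transform with
its four quadrants.  The usual way to invert a Radon transform is to apply a
ramp filter in the offset and to backproject.  For the ADRT this maps an image
$f$ to $Gf$, where
\begin{equation}\label{eq:G}
G=R^{n\top}\Lambda R^n,\qquad
\hat\Lambda(\omega)=\frac{|\omega|}{2\pi N}\,\mathbf 1_{|\omega|\le\Omega},
\qquad 0<\Omega\le\pi .
\end{equation}
With straight lines in place of digital ones, $G$ is the ideal low-pass filter
$\Pi$ for the frequency square $[-\Omega,\Omega]^2$.  Its spectrum is a plateau:
for large $\Omega N$, about $d=(\Omega N/\pi)^2$ eigenvalues are close to $1$ and
the others are close to $0$.  Rim \cite[Remark~3.2]{Rim26} observed numerically
that the ADRT has a corresponding plateau at each offset frequency, and built
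stable inverses on it.  Every level adds a rounding error, however.  We ask up
to which bandwidth the plateau survives as the number of levels grows, and what
takes its place.

\subsubsection*{Relation to earlier work.}
The accuracy of the ADRT has been studied through the distance between a digital
line and the straight line it represents.  Karpenko and Ershov \cite{KE21}
proved that this distance is at most $n/6$, which is attained for even $n$.
Smirnov and Karpenko \cite{SK23} proved that at a random column of a random line
the signed distance is asymptotically Gaussian with variance $n/48$.  We use
their representation of the deviation as a sum of sawtooth functions along an
orbit of the doubling map.  These results concern single entries of the matrix
and do not determine its spectrum.  Indeed, we find frequencies with the same
limiting distribution of phase errors and different limiting spectra.

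On the spectral side, Rim \cite{Rim26} diagonalizes each quadrant in the offset
and factors the resulting blocks into butterflies with known singular values.
He points out that the spectrum of the product cannot be read off from those of
the factors, and studies it by norm bounds and by computation.  Combinations of
the fast backprojection with a high-pass filter are used in
\cite{Press06,DN20}.  We know of no published limit law for the spectrum of the
ADRT.

\subsubsection*{Free probability.}
The free log-normal law is the limit in the central limit theorem for products
of free operators \cite{BV92,BGT25}, and it describes the singular values of
long products of large random matrices \cite{Biane97,LDNR26}.  Speicher
\cite{Speicher92} showed that sums of operators which commute up to random signs
can have a semicircular limit, and Mingo and Nica \cite{MN} treated unitaries
which commute up to random phases.  Their mechanism, in which the phases average
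out the crossing pairings, is the one at work here.  What has to be shown is
that the levels of the ADRT are sums of such unitaries, that the transform is
approximately their ordered product, and that the averaging takes place although
the phases are deterministic.

The results are as follows.  In all of them $n\to\infty$ and $\Omega$ depends on
$n$.
\begin{enumerate}
\item[(i)] In operator norm, $\|G-\Pi\|\to0$ if and only if $\Omega n\to0$
(Theorem~\ref{thm:norm}).
\item[(ii)] If $\Omega\to0$ and $\Omega^2n\to\Theta\in[0,\infty]$, then
$\|G-\Pi\|_2^2/d\to\Theta/48$ in the Hilbert--Schmidt norm.  For $\Theta=\infty$
only $o(d)$ eigenvalues of $G$ stay above any fixed positive threshold
(Theorem~\ref{thm:ms}).
\item[(iii)] If $\Omega^2n\to\Theta\in(0,\infty)$, the eigenvalue counting
measure of $G$, divided by $d$, converges away from zero to
\begin{equation}\label{eq:law}
\int_0^1\!\!\int_0^1\nu_{\Theta\rho^2v(\vartheta)}\;2\rho\,d\rho\,d\vartheta,
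\qquad
v(\vartheta):=\frac1{\pi^2}\sum_{k\ge1}\frac{\dist(k\vartheta,\ZZ)}{k^2},
\end{equation}
where $\nu_c$ is the free log-normal law with mean $1$ and variance $c$
(Theorem~\ref{thm:main}).  This is the main result.
\item[(iv)] At a single offset frequency $\omega$ with
$\omega^2n\to\Theta\in(0,\infty)$ and $\pi/\omega\equiv\vartheta\pmod1$, the limit
is $\nu_{\Theta v(\vartheta)}$ if $\vartheta$ is normal to base two.  If
$\vartheta$ is a dyadic rational, the moments converge to those of a classical
log-normal law, and for $\vartheta=0$ the plateau survives
(Theorem~\ref{thm:freq}).
\end{enumerate}

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:fourier}
writes $G$ in terms of a unimodular symbol.  Section~\ref{sec:weyl} expands the
symbol in time--frequency shifts and proves a central limit theorem for them.
Section~\ref{sec:law} derives (iii) and (iv), Section~\ref{sec:res} derives (i)
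and (ii), and Section~\ref{sec:disc} lists what is left open.

\section{Notation and preliminaries}\label{sec:prelim}

Let $N=2^n$, $[m]:=\{0,\dots,m-1\}$ and $\e(y):=e^{2\pi\ii y}$.  For operators,
$\|\cdot\|$ is the operator norm and $\|\cdot\|_p$ the Schatten norm.  Limits are
taken along an arbitrary sequence of pairs $(n,\Omega)$ with $n\to\infty$.

\subsection{The ADRT and the filtered normal operator}
Images are functions $f(i,t)$ on $[N]^2$, extended by zero to $\ZZ^2$.  For
$s,t\in[N]$, with $t=\sum_jt_j2^j$ in binary, the digital line of slope $s$ has
in column $t$ the height \cite[Lemma~2.1]{Rim26}
\begin{equation}\label{eq:delta}
\delta^n_s(t)=\sum_{j\in[n]}t_j\Big(\Big\lfloor\frac s{2^{n-j-1}}\Big\rfloor
-\Big\lfloor\frac s{2^{n-j}}\Big\rfloor\Big).
\end{equation}
The single-quadrant ADRT is $R^n_nf(h,s)=\sum_tf(h+\delta^n_s(t),t)$, with offset
$h\in\ZZ$.  The full ADRT is $R^nf=(R^n_nT_qf)_{q=1}^4$, where $T_qf(i,t)$ equals
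\[
f(t,N-1-i),\qquad f(N-1-i,t),\qquad f(i,t),\qquad f(N-1-t,N-1-i)
\]
for $q=1,2,3,4$.  The same formulas define unitaries $T_q$ on $\ell^2(\ZZ^2)$.

After the Fourier transform $\sum_if(i,t)e^{-\ii\omega i}$, the operator $R^n_n$
acts at each frequency $\omega\in[-\pi,\pi]$ by the matrix
$A_\omega(s,t)=e^{\ii\omega\delta^n_s(t)}$.  We normalize its Gram matrix as
\[
X^n_\omega:=\frac{|\omega|}{2\pi N}A_\omega^*A_\omega .
\]
A \emph{window} is a bounded measurable function $\phi\ge0$ on $[0,1]$, extended
by zero.  We define $G_\phi$ as in \eqref{eq:G}, with $\phi(|\omega|/\Omega)$ in
place of $\mathbf 1_{|\omega|\le\Omega}$.  Thus $G=G_1$.

\subsection{The free log-normal law}
We use the following facts from \cite{NS06}.  Mixed moments of free semicircular
elements are sums, over noncrossing pairings, of products of covariances.  The
$S$-transform of a law with mean $1$ is the power series
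$S(w)=\mathcal R^{\langle-1\rangle}(w)/w$, where the coefficients of
$\mathcal R(z)=z+\cdots$ are the free cumulants and the inverse is taken under
composition.  The moments are polynomials in the coefficients of $S$.  If
$y_1,\dots,y_B$ are $*$-free with respect to a trace, the $S$-transform of
$|y_B\cdots y_1|^2$ is the product of those of the $|y_b|^2$.

For $c\ge0$ the free log-normal law $\nu_c$ is the probability measure with
$S(w)=e^{-cw}$ \cite{BV92}.  It has mean $1$ and variance $c$.  Its support is
the interval with end points $(1+\frac c2\pm s)e^{-c/2\pm s}$, where
$s=\sqrt{c+c^2/4}$ \cite{Biane97}.  Written in terms of the resolvent, the
formula for $S$ says that for $\tau>0$
\begin{equation}\label{eq:resolvent}
u:=\int\frac\lambda{\lambda+\tau}\,d\nu_c(\lambda)
\qquad\text{solves}\qquad \tau\,u\,e^{cu}=1-u .
\end{equation}
The function $v$ of \eqref{eq:law} is continuous, even and $1$-periodic.  It
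vanishes exactly on $\ZZ$, and
$\int_0^1v=\pi^{-2}\cdot\frac14\cdot\frac{\pi^2}6=\frac1{24}$.

\section{The filtered ADRT in the Fourier domain}\label{sec:fourier}

\subsection{Symbols}
We treat the full transform ($D=2$) and a single frequency ($D=1$) together.
\begin{itemize}
\item For $D=2$, points of $\ZZ^D$ are $x=(i,t)$, frequencies are
$\xi=(\omega,\eta)$, and $d:=(\Omega N/\pi)^2$.
\item For $D=1$, points are $x=t$, frequencies are $\xi=\eta$, the number
$\omega=\Omega$ is a parameter, $\phi=1$, and $d:=\Omega N/2\pi$.
\end{itemize}
In both cases put
\[
\sigma:=-\frac\eta\omega,\qquad \rho:=\frac{|\omega|}\Omega,\qquad
\gamma:=\frac\pi\omega,\qquad \kappa:=\frac{\omega\sqrt n}2,\qquad
\cC:=\{\xi:\ 0<\sigma<1,\ \rho\le1\}.
\]
Let $\EE$ be the uniform average over $\xi\in\cC$ and $t\in[N]$.  Under it
$\omega$, $\sigma$ and $t$ are independent, $\sigma$ is uniform on $(0,1)$, and
for $D=2$ the variable $\rho$ has density $2\rho$.  We write $Q$ for the
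projection of $\ell^2(\ZZ^D)$ onto $\ell^2([N]^D)$ and $m(\partial)$ for the
Fourier multiplier with symbol $m(\xi)$.  The frequency torus carries its
probability measure.

For a function $a(\omega,\sigma,t)$ define
$\Op(a):\ell^2([N]^D)\to\ell^2(\ZZ^D)$ by
\[
\widehat{\Op(a)f}(\xi)=\mathbf 1_\cC(\xi)\sum_xe^{-\ii\xi\cdot x}\,a(\omega,\sigma,t)f(x).
\]
Let $K[a]:=\Op(a)$ if $D=1$ and $K[a]:=(\Op(a)T_q)_{q=1}^4$ if $D=2$, and let
$G[a]:=K[a]^*K[a]$.  Directly from the definition,
\begin{equation}\label{eq:HS}
\|K[a]\|_2^2=d\;\EE|a|^2,\qquad
\Op\big(m(\xi)b(t)\big)=(\mathbf 1_\cC m)(\partial)\,b\,Q .
\end{equation}
For $D=2$ the maps $T_q$ carry $\cC$ to four cones which tile $[-\Omega,\Omega]^2$.
Hence
\[
G[1]=\Pi:=Q\,\mathbf 1_{[-\Omega,\Omega]^2}(\partial)\,Q .
\]

Finally, let $\psi(y):=\lfloor y+\frac12\rfloor-y$ be the sawtooth,
$r(y):=(-1)^{\lfloor y\rfloor}$ the square wave, and $r_j(t):=r(2^{-j}t)=1-2t_j$.

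\begin{lemma}[Slice theorem]\label{lem:slice}
Let
\[
a_n:=\exp\Big(-\ii\sum_{j\in[n]}\theta_j\,r_j(t)\Big),\qquad
\theta_j:=\frac\omega2\,\psi(2^j\sigma).
\]
Then $X^n_\omega=G[a_n]$ for $D=1$, and $G_\phi=G[\sqrt{\phi(\rho)}\,a_n]$ for $D=2$.
\end{lemma}
\begin{proof}
If $s=\lfloor N\sigma\rfloor$, the bracket in \eqref{eq:delta} equals
$\lfloor2^{j+1}\sigma\rfloor-\lfloor2^j\sigma\rfloor=\lfloor2^j\sigma+\frac12\rfloor$.
Therefore
\begin{equation}\label{eq:saw}
\delta^n_s(t)=\sum_jt_j\big\lfloor2^j\sigma+\tfrac12\big\rfloor
=\sigma t+\frac12\sum_j\psi(2^j\sigma)-\frac12\sum_j\psi(2^j\sigma)r_j(t).
\end{equation}
The middle term does not depend on $t$, so for every vector $u$
\[
\langle X^n_\omega u,u\rangle
=\frac{|\omega|}{2\pi}\int_0^1\Big|\sum_te^{\ii\omega\sigma t}a_n\,u(t)\Big|^2d\sigma .
\]
The substitution $\eta=-\omega\sigma$ gives the claim for $D=1$.  For $D=2$,
multiply by $\phi(\rho)$, integrate over $\omega$ and sum over the quadrants.
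\end{proof}

Straight lines, with heights $\sigma t$ and a continuum of slopes $\sigma$, have
the symbol $1$.  This is the sense in which they give $\Pi$.

\subsection{A bound in the Schatten classes}
By \eqref{eq:HS}, approximating the symbol in mean square approximates the
operator in Hilbert--Schmidt norm.  The next lemma lets us pass from there to
all moments.

\begin{lemma}\label{lem:schatten}
For $2\le p<\infty$, $\ \|K[a_n]\|_p\le4\,d^{1/p}e^{p\,\Omega^2n/32}$.
\end{lemma}
\begin{proof}
The bounded operators on $\ell^2(\ZZ^D)$ that commute with the translations by
$N\ZZ^D$ form a von Neumann algebra, namely the bounded $N^D\times N^D$ matrix
functions on a torus.  The functional $Y\mapsto\tr(QYQ)$ is a finite trace on
it.  This trace is invariant under conjugation by every translation, because the
diagonal of $Y$ is periodic.  Let $\|\cdot\|_{(p)}$ be the associated $L^p$ norm.
The Ball--Carlen--Lieb inequality \cite{BCL94}, in the form of
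\cite[Thm.~2]{RX16}, states that for $p\ge2$
\[
\|Y+Y'\|_{(p)}^2+\|Y-Y'\|_{(p)}^2\le2\|Y\|_{(p)}^2+2(p-1)\|Y'\|_{(p)}^2 .
\]
Put $Y_0:=\mathbf 1_\cC(\partial)$ and
\[
Y_{j+1}:=(\cos\theta_j)(\partial)\,Y_j-\ii\,(\sin\theta_j)(\partial)\,Y_j\,r_j ,
\]
so that $\Op(a_n)=Y_nQ$.  Conjugation by the translation $t\mapsto t+2^j$ fixes
$Y_j$ and all multipliers and changes the sign of $r_j$.  So the sum and the
difference of the two terms of $Y_{j+1}$ have the same norm.  Since
$|\theta_j|\le\Omega/4$ on $\cC$,
\[
\|Y_{j+1}\|_{(p)}^2\le(1+p\,\Omega^2/16)\,\|Y_j\|_{(p)}^2,\qquad
\|Y_0\|_{(p)}^p\le d .
\]
Jensen's inequality in an eigenbasis of $QY_n^*Y_nQ$ gives
$\|Y_nQ\|_p\le\|Y_n\|_{(p)}$.  Now add the quadrants.
\end{proof}

\section{The levels as time--frequency shifts}\label{sec:weyl}

In this section $\Omega^2n\to\Theta\in(0,\infty)$.  In particular $\kappa$ is
bounded and $1/\Omega=\cO(\sqrt n)$.

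\subsection{Blocks of levels}
Fix integers $B,J\ge1$.  Let $g:=\lfloor\sqrt n\rfloor$ and
\[
I_b:=\{j\in\ZZ:\ (b-1)n/B+g\le j\le bn/B-g\},\qquad b=1,\dots,B .
\]
Let $\psi^J$ and $r^J$ be the Fej\'er means of degree $J$ of $\psi$ and $r$, and
write
\[
\psi^J(y)\,r^J(y')=\sum_{k,l}c_{kl}\,\e(ky)\,e^{\pi\ii ly'} .
\]
The sum runs over $0<|k|\le J$ and odd $l$ with $|l|\le J$, and
$c_{-k,-l}=\overline{c_{kl}}$.  As $J\to\infty$, the numbers
$|c_{kl}|^2=|c_{-k,l}|^2$ increase to $\frac1{4\pi^2k^2}\cdot\frac4{\pi^2l^2}$.
We approximate $a_n$ by
\[
a_{B,J}:=e^{-\kappa^2/24}\prod_{b=1}^B(1-\ii\kappa Z^J_b),\qquad
Z^J_b:=\frac1{\sqrt n}\sum_{j\in I_b}\psi^J(2^j\sigma)\,r^J(2^{-j}t).
\]

\begin{lemma}\label{lem:symbol}
$\displaystyle\lim_{B\to\infty}\limsup_{J\to\infty}\limsup_{n\to\infty}\EE|a_n-a_{B,J}|^2=0$.
\end{lemma}
\begin{proof}
Define $Z^\infty_b$ and $a_{B,\infty}$ with $\psi,r$ in place of $\psi^J,r^J$.
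The $r_j(t)$ are independent uniform signs, so averaging over $t$ alone gives
\begin{align*}
\EE_t\prod_b|1-\ii\kappa Z^\infty_b|^2&=\prod_b\Big(1+\sum_{j\in I_b}\theta_j^2\Big),\\
\EE_t\,\overline{a_n}\prod_b(1-\ii\kappa Z^\infty_b)
&=\prod_{j\in[n]}\cos\theta_j\ \prod_b\Big(1+\sum_{j\in I_b}\theta_j\tan\theta_j\Big).
\end{align*}
Here $\theta_j=\kappa n^{-1/2}\psi(2^j\sigma)$ and $\int_0^1\psi^2=\frac1{12}$.  By
the ergodic theorem for the doubling map, for almost every $\sigma$ and
uniformly in $\kappa$,
\[
\sum_{j\in I_b}\theta_j^2=\frac{\kappa^2}{12B}+o(1),\qquad
\sum_{j\in[n]}\theta_j^2=\frac{\kappa^2}{12}+o(1).
\]
Bounded convergence yields
\[
\EE|a_n-a_{B,\infty}|^2
=\EE\Big[1-e^{-\kappa^2/12}\Big(1+\frac{\kappa^2}{12B}\Big)^B\Big]+o(1)=\cO(1/B)+o(1).
\]

Next fix $B$.  The $j$th term of $Z^J_b$, and that of $Z^\infty_b$, depends only
on $\sigma,t_0,\dots,t_j$ and changes sign when the bit $t_j$ is flipped.  These
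terms are therefore martingale differences.  For martingale differences $\xi_j$
and $p\ge2$, Burkholder's inequality \cite{Burkholder73} gives
$\|\sum\xi_j\|_{L^p}\le C_p(\sum\|\xi_j\|_{L^p}^2)^{1/2}$.  For $j\in I_b$ the
variable $2^j\sigma$ is uniform modulo $1$, and $2^{-j}t$ is uniform modulo $2$ on
a grid of mesh at most $2^{-g}$.  Hence $Z^J_b$ and $Z^\infty_b$ are bounded in
$L^{2B}$, and
\[
\limsup_n\|Z^J_b-Z^\infty_b\|_{L^{2B}}
\le C_{2B}\,\|\psi^J\otimes r^J-\psi\otimes r\|_{L^{2B}}\longrightarrow0
\qquad(J\to\infty).
\]
H\"older's inequality applied to the product of $B$ factors finishes the proof.
\end{proof}

\subsection{Traces of products}
Let $\mathcal A_\gamma$ be the $*$-algebra that has as a basis the products
$U^\alpha V^\beta$, where $(U^\alpha)_{\alpha\in\ZZ}$ and $(V^\beta)_{\beta\in\RR}$
are groups of unitaries with
\begin{equation}\label{eq:weyl}
V^\beta U^\alpha=\e(\gamma\alpha\beta)\,U^\alpha V^\beta .
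\end{equation}
Its trace $\varphi_\gamma$ is $1$ on the identity and $0$ on the other basis
elements.  The counterparts of $Z^J_b$ and $a_{B,J}$ in $\mathcal A_\gamma$ are
\[
z_b:=\frac1{\sqrt n}\sum_{j\in I_b}\sum_{k,l}c_{kl}\,W_j(k,l),\qquad
W_j(k,l):=U^{k2^j}V^{l2^{-j}},
\]
and the ordered product
$y:=e^{-\kappa^2/24}(1-\ii\kappa z_B)\cdots(1-\ii\kappa z_1)$.

Fix real cutoffs $\chi=\chi(\sigma)$ and $\zeta=\zeta(\rho)$ in $C^1_c(0,1)$.  For
$D=1$ take $\zeta=1$ instead.

\begin{lemma}\label{lem:trace}
For $i=1,\dots,p$ let $(a^{(i)},y_i)$ be either $(a_{B,J},y)$ or $(1,1)$.  Then
\[
\frac1d\tr\prod_{i=1}^pG[\zeta\chi a^{(i)}]
=\int_0^1\chi^{2p}\cdot\EE\big[\zeta^{2p}\,\varphi_\gamma(y_1^*y_1\cdots y_p^*y_p)\big]+o(1).
\]
\end{lemma}
\begin{proof}
The symbol $a_{B,J}$ is a sum of $\cO(n^B)$ terms
$c(\kappa)\e(\alpha\sigma)e^{\pi\ii\beta t}$, where $c$ and its derivative are
bounded and
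\begin{equation}\label{eq:ab}
\alpha\in2^g\ZZ,\quad|\alpha|\le C2^{n-g},\qquad
\beta\in2^{g-n}\ZZ,\quad|\beta|\le C2^{-g}.
\end{equation}
The expanded trace has $n^{\cO(1)}$ terms, so an error of size
$d\,n^{\cO(1)}2^{-g/2}$ in each of them is negligible.  On the support of $\zeta$
we have $\gamma=\cO(\sqrt n)$.

Let $\mathsf V^\beta$ be multiplication by $e^{\pi\ii\beta t}$.  By
\eqref{eq:HS}, each term has the form $\tr(QY_1QY_2\cdots QY_pQ)$ with
\[
Y_i=\mathsf V^{-\beta_i}\,m_i(\partial)\,\mathsf V^{\beta_i'},\qquad
m_i=\overline{c_i}\,c_i'\,\zeta^2\chi^2\,\e\big((\alpha_i'-\alpha_i)\sigma\big),
\]
except that for $D=2$ each $Y_i$ is also conjugated by one of the $T_q$.  The
function $m_i$ is bounded and supported in $\cC$, and
$|\nabla m_i|\le C2^{n-g}/\Omega$.  Hence $\|Y_i\|\le C$ and $\|QY_i\|_2^2\le Cd$.
A translation by $x$ moves at most $N^{D-1}|x|_1$ points out of $[N]^D$, so
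\[
\|(\Id-Q)Y_iQ\|_2^2\le N^{D-1}\sum_x|x|_1\,|\hat m_i(x)|^2
\le CN^{D-1}\|m_i\|_{L^2}\|\nabla m_i\|_{L^2}\le Cd\,2^{-g}/\Omega .
\]
Removing the projection in front of $Y_i$, $i\ge2$, changes the trace by at most
$C\|QY_1\|_2\|(\Id-Q)Y_iQ\|_2$.  We may therefore replace the term by
$\tr(QY_1\cdots Y_pQ)$.

The operator $\mathsf V^\beta$ translates $\eta$ by $\pi\beta$.  Thus moving it to
the right of a multiplier replaces $\sigma$ by $\sigma+\gamma\beta$ in that
multiplier.  Since $\gamma\beta=\cO(\sqrt n\,2^{-g})$, the shifted supports stay
in $\cC$ for large $n$.  It follows that products involving two different
quadrants vanish, and the four quadrants contribute equally.  The shift changes
$\chi$ negligibly, and it multiplies $\e(\alpha\sigma)$ by $\e(\gamma\alpha\beta)$,
exactly as in \eqref{eq:weyl}.  Let $\Gamma(\omega)U^\alpha V^\beta$ be the word of
$\mathcal A_\gamma$ obtained by writing $U$ for $\e(\sigma)$ and $V$ for
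$\mathsf V$ and dropping the cutoffs.  Up to a negligible error, the term summed
over the quadrants is then
\[
d\;\EE\big[\zeta^{2p}\Gamma\big]\cdot\int_0^1\chi^{2p}\e(\alpha\sigma)\,d\sigma
\cdot\frac1N\sum_{t\in[N]}e^{\pi\ii\beta t}.
\]
The exponents $\alpha,\beta$ again satisfy \eqref{eq:ab}.  So the last factor
vanishes unless $\beta=0$, and the integral is $\cO(2^{-g})$ unless $\alpha=0$.

This proves the lemma with $\sum c(\kappa)U^\alpha V^\beta$ in place of $y$.  To
bring $y$ to that form, one moves each $V^{l2^{-j}}$ to the right past factors
$U^{k2^{j'}}$ from lower blocks, for which $j-j'\ge g$.  The resulting phases are
$1+\cO(\sqrt n\,2^{-g})$, and they are negligible too.
\end{proof}

\subsection{A central limit theorem}
Put
\[
C_J(\gamma):=\sum_{k,l}|c_{kl}|^2\e(\gamma kl),\qquad
\Delta_n(\gamma):=\max_{1\le k\le J^2}\ \sup_{y'\in\RR}\
\Big|\frac1n\sum_{h=1}^n\e(k2^h\gamma+hy')\Big| .
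\]
Both functions are real, even and $1$-periodic.  Define covariances by
\begin{equation}\label{eq:cov}
\operatorname{cov}(z_b,z_b^*)=\operatorname{cov}(z_b^*,z_b)=\frac{C_J(0)}B,\qquad
\operatorname{cov}(z_b,z_b)=\operatorname{cov}(z_b^*,z_b^*)=\frac{C_J(\gamma)}B,
\end{equation}
and by zero for different blocks.

\begin{lemma}[Wick formulas]\label{lem:wick}
Fix $L$, let $w_1,\dots,w_L\in\{z_b,z_b^*:1\le b\le B\}$, and let $|\gamma|\le n$.
\begin{enumerate}
\item[(i)] With $P$ running over the noncrossing pairings of $\{1,\dots,L\}$,
\[
\varphi_\gamma(w_1\cdots w_L)=\sum_P\prod_{\{i<i'\}\in P}\operatorname{cov}(w_i,w_{i'})
+\cO\big(\Delta_n(\gamma)+n^{-1/2}\big).
\]
\item[(ii)] If $2^{h_0}\gamma\in\ZZ$ for a fixed $h_0$, the same formula holds with
$P$ running over all pairings and with the error $\cO(n^{-1/2})$.
\end{enumerate}
\end{lemma}
\begin{proof}
From \eqref{eq:weyl},
\begin{align}
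W_j(k,l)\,W_j(-k,-l)&=\e(-\gamma kl),\label{eq:pair}\\
W_j(k,l)\,W_{j'}(k',l')&=\e\big(\gamma(k'l\,2^{j'-j}-kl'\,2^{j-j'})\big)\,W_{j'}(k',l')\,W_j(k,l).
\label{eq:comm}
\end{align}
By \eqref{eq:pair}, both $z_b$ and $z_b^*$ are linear combinations, with bounded
coefficients, of the sums $n^{-1/2}\sum_{j\in I_b}W_j(k,l)$.  As $l$ is odd, the
pair $(k2^j,l2^{-j})$ determines $(j,k,l)$.  Together with
$|I_b|/n=1/B+\cO(n^{-1/2})$ this gives
$\varphi_\gamma(w_iw_{i'})=\operatorname{cov}(w_i,w_{i'})+\cO(n^{-1/2})$.  By
multilinearity it is enough to prove the formulas with $\varphi_\gamma(w_iw_{i'})$
in place of the covariance, and for
\[
w_i=n^{-1/2}\sum_{j_i\in I_{b_i}}W_{j_i}(k_i,l_i).
\]

A tuple $(j_1,\dots,j_L)$ contributes only if $\sum k_i2^{j_i}=0$ and
$\sum l_i2^{-j_i}=0$.  We count such tuples as is usual for lacunary sums.  Choose
$C_0$ with $2^{C_0}>LJ$, sort the $j_i$, and cut them into clusters at every gap
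larger than $C_0$.  If $j^*$ is the largest level in the lowest cluster, that
cluster contributes a multiple of $2^{-j^*}$ to the second sum, and all the others
together contribute less than $2^{-j^*}$ in modulus.  So its contribution is zero,
and by induction the second sum vanishes on every cluster.  Starting from the
highest cluster gives the same for the first sum.  In particular no cluster has
only one element.  There are $\cO(n^{(L-1)/2})$ tuples with fewer than $L/2$
clusters, and they contribute $\cO(n^{-1/2})$.  In a cluster $\{i,i'\}$ the
oddness of $l_i$ and $l_{i'}$ forces $j_i=j_{i'}$, and then
$(k_{i'},l_{i'})=-(k_i,l_i)$.

We are left with a sum over the pairings $P$ that match opposite labels $(k,l)$
from equal blocks, and over one level $j_u$ for each pair $u\in P$.  Dropping the
condition that these levels be more than $C_0$ apart costs $\cO(1/n)$.  Move the
two members of each pair next to each other.  By \eqref{eq:pair} and
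\eqref{eq:comm} the word becomes the scalar $\prod_u\e(-\gamma k_ul_u)$, times one
factor
\[
\Gamma_{uu'}(j_u-j_{u'}),\qquad
\Gamma_{uu'}(h)=\e\big(\pm\gamma(k_ul_{u'}2^h-k_{u'}l_u2^{-h})\big),
\]
for every two pairs $u,u'$ that cross.  The noncrossing pairings thus give the
asserted main term.

Suppose that $u$ and $u'$ cross, and fix all other levels.  The remaining sum has
the form $\sum_{j,j'}F(j)F'(j')\Gamma_{uu'}(j-j')$ with $|F|,|F'|\le1$.  The norm
of a Toeplitz matrix is at most the supremum of its symbol, so this sum is at
most
\[
n\,\sup_{y'}\Big|\sum_{|h|\le n}\Gamma_{uu'}(h)\,\e(hy')\Big|
\le2n^2\Delta_n(\gamma)+\cO(n\log n).
\]
Here we deleted the term containing $2^{-|h|}$ from the phase, at a cost of
$\cO(\min(1,n2^{-|h|}))$ for each $h$.  Dividing by $n^2$ proves (i).  Under the
hypothesis of (ii), $\Gamma_{uu'}(h)=1+\cO(\min(1,n2^{-|h|}))$ for $|h|\ge h_0$.
Every crossing factor may then be replaced by $1$, with a total error
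$\cO(n^{-1}\log n)$.
\end{proof}

\begin{lemma}\label{lem:normal}
If $\vartheta$ is normal to base two, then $\Delta_n(\vartheta)\to0$.
Consequently $\int_0^1\Delta_n\to0$.
\end{lemma}
\begin{proof}
Van der Corput's inequality \cite[Ch.~1]{KN74} gives, for $1\le H\le n$ and every
$y'$,
\[
\Big|\frac1n\sum_{h=1}^n\e(k2^h\vartheta+hy')\Big|^2
\le\frac2H+\frac4H\sum_{s=1}^{H-1}\frac1n\Big|\sum_{h=1}^{n-s}\e\big(k(2^s-1)2^h\vartheta\big)\Big| .
\]
Normality is equivalent to the uniform distribution of $(2^h\vartheta)$ modulo
$1$ \cite[Ch.~1]{KN74}.  So the right side, which does not depend on $y'$, tends
to $2/H$.  Let $H\to\infty$.  The second claim follows since almost every number
is normal and $\Delta_n\le1$.
\end{proof}

\section{The limit laws}\label{sec:law}

Since $|C_J(\gamma)|\le C_J(0)$, the covariances \eqref{eq:cov} are those of
\[
s_b:=\Big(\frac{C_J(0)+C_J(\gamma)}{2B}\Big)^{1/2}S_b
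+\ii\Big(\frac{C_J(0)-C_J(\gamma)}{2B}\Big)^{1/2}S_b' .
\]
In the \emph{free model} the $S_b,S_b'$ are free standard semicircular elements.
In the \emph{classical model} they are independent standard Gaussians.  The main
terms in Lemma~\ref{lem:wick}(i) and (ii) are the mixed moments of these two
models.  In either model, let $\mathfrak m_p^{B,J}(\kappa,\gamma)$ be the $p$th
moment of
\[
e^{-\kappa^2/12}\,\big|(1-\ii\kappa s_B)\cdots(1-\ii\kappa s_1)\big|^2 .
\]
It is continuous, even in each variable, and $1$-periodic in $\gamma$.  The next
lemma is an instance of the multiplicative central limit theorems
(cf.\ \cite{BV92,BGT25}); its content is the value of the variance.

\begin{lemma}\label{lem:clt}
Let $c=4\kappa^2v(\gamma)$.  As $B,J\to\infty$, uniformly in $\gamma$ and in
bounded $\kappa$, the moment $\mathfrak m_p^{B,J}(\kappa,\gamma)$ tends to
$\int\lambda^pd\nu_c$ in the free model and to $e^{p(p-1)c/2}$ in the classical
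model.
\end{lemma}
\begin{proof}
The autocorrelation of the square wave is the triangle wave
\[
\sum_{l\text{ odd}}\frac4{\pi^2l^2}\,\e(ly')=1-4\dist(y',\ZZ).
\]
Hence $C_J(0)\to\frac1{12}$ and, uniformly in $\gamma$,
\[
C_J(0)-C_J(\gamma)\longrightarrow\sum_{k\ne0}\frac{4\dist(k\gamma,\ZZ)}{4\pi^2k^2}=2v(\gamma).
\]
The element $|1-\ii\kappa s_b|^2=1+2\kappa\operatorname{Im}s_b+\kappa^2|s_b|^2$ has
mean $\mu=1+\kappa^2C_J(0)/B$, and $e^{-\kappa^2/12}\mu^B\to1$.  After division by
$\mu$, its variance is
\[
\frac{c_J}B+\cO(B^{-3/2}),\qquad c_J:=2\kappa^2\big(C_J(0)-C_J(\gamma)\big)\longrightarrow c,
\]
and its central moments of any fixed order $\ge3$ are $\cO(B^{-3/2})$.  In the
free model the same then holds for its free cumulants.  Its $S$-transform is
therefore $1-c_Jw/B+\cO(B^{-3/2})$ coefficient by coefficient, and the $B$th power
of this series tends to $e^{-cw}$.  In the classical model its $p$th moment is
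$1+\binom p2c_J/B+\cO(B^{-3/2})$, and we again take the $B$th power.
\end{proof}

Call $F$ a \emph{test function} if $F(\lambda)=\lambda F_0(\lambda)$ with $F_0$
continuous on $[0,\infty)$ and of polynomial growth.  The factor $\lambda$
discounts the many eigenvalues near zero that belong to frequencies outside the
band.

\begin{theorem}[Limit law of the full ADRT]\label{thm:main}
Let $\Omega^2n\to\Theta\in(0,\infty)$.  For every window $\phi$ and every test
function $F$, with $d=(\Omega N/\pi)^2$,
\[
\frac1d\tr F(G_\phi)\longrightarrow
\int_0^1\!\!\int_0^1\!\!\int F\big(\phi(\rho)\lambda\big)\,
d\nu_{\Theta\rho^2v(\vartheta)}(\lambda)\;2\rho\,d\rho\,d\vartheta .
\]
Moreover $\frac1d\tr(G\,\Pi)\to1$ and $\frac1d\tr\Pi^2\to1$.
\end{theorem}
\begin{proof}
First fix $B,J,\chi,\zeta$, with $\zeta$ supported in $[\epsilon,1]$.  There
$|\gamma|=\pi/(\rho\Omega)$ ranges over an interval of length at most
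$\pi/(\epsilon\Omega)$, and $|d\rho/d\gamma|\le\Omega/\pi$.  By periodicity and
Lemma~\ref{lem:normal},
\[
\EE\big[\zeta^{2p}\Delta_n(\gamma)\big]\le C\int_0^1\Delta_n\longrightarrow0 .
\]
By the Riemann--Lebesgue lemma in the variable $1/\rho$, the pair
$(\rho,|\gamma|\bmod1)$ converges in distribution to $(\rho,\vartheta)$, with
$\vartheta$ uniform and independent of $\rho$.  Also
$|\kappa|\to\rho\sqrt\Theta/2$ uniformly.  Lemmas~\ref{lem:trace} and
\ref{lem:wick}(i) now give, in the free model,
\begin{equation}\label{eq:model}
\lim_n\frac1d\tr G[\zeta\chi a_{B,J}]^p
=\int_0^1\chi^{2p}\cdot\int_0^1\!\!\int_0^1\zeta^{2p}\,
\mathfrak m_p^{B,J}\big(\tfrac12\rho\sqrt\Theta,\vartheta\big)\,2\rho\,d\rho\,d\vartheta .
\end{equation}

Let $K:=K[\sqrt\phi\,a_n]$ and $K':=K[\zeta\chi a_{B,J}]$.  By
Lemma~\ref{lem:symbol} and \eqref{eq:HS} there is a sequence of parameters along
which $B,J\to\infty$, the cutoffs $\chi$ and $\zeta$ tend to $1$ and $\sqrt\phi$
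boundedly and almost everywhere, and $\limsup_n\|K-K'\|_2^2/d\to0$.  Along it, by
Lemma~\ref{lem:clt}, the right side of \eqref{eq:model} tends to the asserted
limit for $F=\lambda^p$.  In particular $\lim_n\|K'\|_{2p}^{2p}/d$ stays bounded
for each $p$.  By Lemma~\ref{lem:schatten}, $\|K\|_{2p}^{2p}/d$ is bounded too.
The Cauchy--Schwarz inequality for singular values,
\[
\|K-K'\|_{2p}^{2p}\le\|K-K'\|_2\,\|K-K'\|_{4p-2}^{2p-1},
\]
shows that $\limsup_n\|K-K'\|_{2p}^{2p}/d\to0$.  Since
$\tr G_\phi^p=\|K\|_{2p}^{2p}$, this proves the theorem for $F=\lambda^p$, $p\ge1$.

Let $\lambda_i$ be the eigenvalues of $G_\phi$.  We have shown that all moments of
the finite measures $\frac1d\sum_i\lambda_i\delta_{\lambda_i}$ converge to those
of a compactly supported measure.  Hence so do the integrals of every continuous
$F_0$ of polynomial growth.

For the last two limits take $\phi=1$ and use Lemma~\ref{lem:trace} with $p=2$ and
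with one or both symbols equal to $1$.  The moment in \eqref{eq:model} is then
replaced by $\mathfrak m_1^{B,J}\to1$ or by $1$.  The same approximation applies,
with H\"older's inequality for four factors in $\|\cdot\|_4$, because $K[1]$ and
$K[\zeta\chi]$ are bounded in operator norm.
\end{proof}

\begin{theorem}[Limit law at one frequency]\label{thm:freq}
Let $\omega>0$ depend on $n$ so that $\omega^2n\to\Theta\in(0,\infty)$ and
$\pi/\omega\equiv\vartheta\pmod1$ for a fixed $\vartheta$.  Put $d=\omega N/2\pi$
and $c=\Theta v(\vartheta)$.
\begin{enumerate}
\item[(i)] If $\vartheta$ is normal to base two, then
$\frac1d\tr F(X^n_\omega)\to\int F\,d\nu_c$ for every test function $F$.
\item[(ii)] If $\vartheta$ is a dyadic rational, then
$\frac1d\tr(X^n_\omega)^p\to e^{p(p-1)c/2}$ for every integer $p\ge1$.  For
$\vartheta=0$, $\frac1d\tr F(X^n_\omega)\to F(1)$ for every test function $F$.
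\end{enumerate}
\end{theorem}
\begin{proof}
Take $D=1$.  Now $C_J(\gamma)=C_J(\vartheta)$ and
$\Delta_n(\gamma)=\Delta_n(\vartheta)$.  Lemmas~\ref{lem:trace}--\ref{lem:normal}
give
\[
\lim_n\frac1d\tr G[\chi a_{B,J}]^p
=\int_0^1\chi^{2p}\cdot\mathfrak m_p^{B,J}\big(\tfrac12\sqrt\Theta,\vartheta\big),
\]
with the free model in case (i) and the classical model in case (ii).  This
replaces \eqref{eq:model}, and the convergence of moments follows as before.  In
case (i), and for $\vartheta=0$, where $c=0$, the limit has compact support, so
the convergence extends to test functions.
\end{proof}

The limits in (ii) are the moments of $\exp(\sqrt c\,\mathcal N-c/2)$ with
$\mathcal N$ standard Gaussian.  For example, the frequencies $2\pi/k$ with $k$
even keep their plateau, while their neighbours with $k$ odd have
$c=\Theta v(\frac12)=\Theta/16$.

\begin{remark}[Singular values without the ramp]
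For $\phi(\rho)=1/\rho$, the eigenvalues of $G_\phi$ are $\Omega/2\pi N$ times the
squared singular values of $R^n$ followed by a sharp low-pass filter in the
offset.  This $\phi$ is unbounded, but replacing it by $\min(\phi,M)$ lowers
$G_\phi$ by a positive operator of trace at most $2d/M$.  By Weyl's monotonicity
theorem, the limit in Theorem~\ref{thm:main} therefore holds for this $\phi$ and
all Lipschitz test functions.
\end{remark}

\begin{remark}[The cost in noise]
Suppose that $(X^n_\omega)^{1/2}f$ is observed in white Gaussian noise of variance
$\tau$, where $f$ is a standard Gaussian vector.  The variance explained by the
optimal estimator is $\tr X^n_\omega(X^n_\omega+\tau)^{-1}$, the trace of the
Tikhonov filter used in \cite{Rim26}.  In case (i) it is $(u+o(1))\,d$, with $u$
given by \eqref{eq:resolvent}.  Straight lines correspond to $c=0$.  To recover
the same fraction $u$ of the band, the ADRT thus needs a noise variance smaller
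by the factor $e^{cu}$.
\end{remark}

\section{The two resolution limits}\label{sec:res}

In this section $\phi=1$.  We write $G^n$ for $G$ when the number of levels
varies.

\subsection{Mean square}
For a white-noise image, $\|G-\Pi\|_2^2$ is the expected squared error of filtered
backprojection, and $d=\tr\Pi$ is the expected energy in the band.  To go beyond
the critical bandwidth we compare transforms of different sizes.  For $Y\succeq0$
let $\Phi(Y):=\tr Y(\Id+Y)^{-1}$.

\begin{lemma}\label{lem:mono}
For $m\le n$ and the same cutoff $\Omega$, $\ 4^{-n}\Phi(G^n)\le8\cdot4^{-m}\Phi(G^m)$.
\end{lemma}
\begin{proof}
The functional $\Phi$ is monotone and satisfies $\Phi(H^*H)=\Phi(HH^*)$, so
conjugating $Y$ by a contraction does not increase it.  It is also subadditive,
because $(\Id+Y+Y')^{-1}$ lies below both $(\Id+Y)^{-1}$ and $(\Id+Y')^{-1}$.

Let $k=n-m$, and write $s=2^ms'+s''$ and $t=2^kt'+t''$ with $s'',t'\in[2^m]$ and
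$s',t''\in[2^k]$.  Splitting the first sum in \eqref{eq:saw} at $j=k$ gives
$\delta^n_s(t)=\delta^k_{s'}(t'')+s't'+\delta^m_{s''}(t')$.  Hence
$R^n_nf(h,s)=2^{k/2}R^m_m[E_{s'}f](h,s'')$, where
\[
E_{s'}f(i,t'):=2^{-k/2}\sum_{t''}f\big(i+s't'+\delta^k_{s'}(t''),\,2^kt'+t''\big).
\]
Each $E_{s'}$ is a contraction, by the Cauchy--Schwarz inequality.  It maps into
the images on the strip $-N\le i<N$ of width $2^m$, which consists of $2^{k+1}$
squares of side $2^m$.

Let $G^n_3$ be the contribution of one quadrant, $T_3=\Id$, to $G^n$.  Let $H$ be
the operator $\Lambda^{1/2}R^m_m$ on the strip, with $\Lambda$ normalized for
size $2^m$.  Then $G^n_3=\sum_{s'}E_{s'}^*H^*HE_{s'}$.  Moreover
$HH^*=\sum_iH_iH_i^*$, where the $H_i$ are the restrictions of $H$ to the squares,
and each $H_i^*H_i$ is a copy of $G^m_3\preceq G^m$.  Therefore
\[
\Phi(G^n)\le4\,\Phi(G^n_3)\le4\cdot2^k\,\Phi(HH^*)\le4\cdot2^k\cdot2^{k+1}\,\Phi(G^m).\qedhere
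\]
\end{proof}

\begin{theorem}[Mean-square resolution]\label{thm:ms}
Let $\Omega\to0$ and $\Omega^2n\to\Theta\in[0,\infty]$.  Then
\[
\frac1d\,\|G-\Pi\|_2^2\longrightarrow\frac\Theta{48}.
\]
If $\Theta=\infty$, then for every $\epsilon>0$ only $o(d)$ eigenvalues of $G$
exceed $\epsilon$.
\end{theorem}
\begin{proof}
For $0<\Theta<\infty$, Theorem~\ref{thm:main} gives
\[
\frac1d\tr\big(G^2-2G\,\Pi+\Pi^2\big)\longrightarrow
\Theta\int_0^12\rho^3\,d\rho\int_0^1v=\frac\Theta{48}.
\]

Let $\Theta=0$.  By \eqref{eq:HS},
$\|K[a_n]-K[1]\|_2^2\le d\,\EE\sum_j\theta_j^2\le d\,\Omega^2n/48=o(d)$.
Lemma~\ref{lem:schatten}, the bound $\|K[1]\|_p^p\le d$ and the inequality
$\|\cdot\|_4^4\le\|\cdot\|_2\|\cdot\|_6^3$ give $\|K[a_n]-K[1]\|_4^4=o(d)$.  By
H\"older's inequality, $\|G-\Pi\|_2^2=o(d)$.

Let $\Theta=\infty$.  Fix $\Theta'\in(0,\infty)$ and put
$m=\lfloor\Theta'/\Omega^2\rfloor$.  Then $m\to\infty$, and $m\le n$ eventually.
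By \eqref{eq:resolvent} with $\tau=1$, the number
$u=\int\frac\lambda{1+\lambda}d\nu_c$ satisfies $cu^2\le ue^{cu}\le1$.
Lemma~\ref{lem:mono} and Theorem~\ref{thm:main}, applied to the pairs
$(m,\Omega)$, give
\[
\limsup\frac{\Phi(G^n)}d\le8\int_0^1\!\!\int_0^1
\min\Big(1,\big(\Theta'\rho^2v(\vartheta)\big)^{-1/2}\Big)\,2\rho\,d\rho\,d\vartheta .
\]
The right side tends to $0$ as $\Theta'\to\infty$.  So $\Phi(G)=o(d)$, which is the
statement about the eigenvalues.  Finally $\tr G=d$ by \eqref{eq:HS}, and the
Cauchy--Schwarz inequality gives $d^2\le\Phi(G)\tr(G+G^2)$.  Hence
$\|G\|_2^2/d\to\infty$, while $\|\Pi\|_2^2\le d$.
\end{proof}

\subsection{Operator norm}
In the worst case the errors of the levels add linearly.  We show this at
frequencies where the levels almost commute, using an operator version of a Riesz
product.

\begin{lemma}\label{lem:riesz}
There is an absolute constant $c_1>0$ with the following property.  Fix
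$\epsilon\in(0,1]$, let $m\to\infty$, and let $\omega=\pi/\gamma$, where
$\gamma=4^\ell+\frac12$ and the integer $\ell$ is chosen so that
$\epsilon/4\le\omega m\le\epsilon$.  Then
$\liminf\|X^m_\omega\|^{1/2}\ge1+c_1\epsilon-\epsilon^2$.
\end{lemma}
\begin{proof}
Take $D=1$ with $m$ levels, so that $d=2^m/2\gamma$ and $\gamma=\cO(m)$.  Since
$2\gamma$ is an integer, the multiplier $U:=\e(\sigma)(\partial)$ is the
translation by $2\gamma$ on $\ell^2(\ZZ)$.  With $V^\beta$ the multiplication by
$e^{\pi\ii\beta t}$, relation \eqref{eq:weyl} holds exactly.  Let
$H_j:=\psi(2^j\sigma)(\partial)\,r_j$.  Each monomial in the exponential series of
$a_m$ is a function of $\sigma$ times a function of $t$.  So \eqref{eq:HS} gives
$\Op(a_m)=\mathbf 1_\cC(\partial)\,YQ$ with
\begin{equation}\label{eq:first}
Y=\Id-\frac{\ii\omega}2\sum_{j\in[m]}H_j+\mathcal E,\qquad
\|\mathcal E\|\le e^{\epsilon/4}-1-\frac\epsilon4\le\epsilon^2 .
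\end{equation}

Let $S$ be the set of even integers in $[m/4,m/2]$, let $W_j:=W_j(1,1)$, and let
$P$ be the Fourier projection onto $\frac14\le\sigma\le\frac34$.  For unimodular
numbers $\lambda_j$ to be chosen, put
\[
\Psi:=\prod_{j\in S}\frac{\Id+\lambda_jW_j}{\sqrt2}\;PQ
=2^{-|S|/2}\sum_{A\subset S}\lambda_AW_A\,PQ ,
\]
where larger $j$ stand to the left and $\lambda_A,W_A$ are the products over $A$.
For $\beta\in2^{1-m}\ZZ$ the trace $\tr(QPU^\alpha V^\beta PQ)$ vanishes unless
$\beta\in2\ZZ$.  In that case it equals $d\int_{1/4}^{3/4}\e(\alpha\sigma)d\sigma$,
which is zero for even $\alpha\ne0$.  In particular $\|\Psi\|_2^2=d/2$.

Expand $H_j$ in the $W_j(k,l)$, with $k\ne0$ and with $l$ running over the odd
residues modulo $2^{j+1}$.  The Fourier series of $\psi$ has bounded partial sums,
so the expansion converges strongly.  Suppose that the term $W_{A'}^*W_j(k,l)W_A$
contributes to $\tr(\Psi^*H_j\Psi)$.  The condition $\beta\in2\ZZ$ forces $j$ to be
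the largest element of the symmetric difference $A\triangle A'$.  Then $\alpha$ is
even, so $\alpha=0$, and this forces $j$ to be its smallest element as well.  Thus
$j\in S$ and $(k,l)=\pm(1,1)$.  Since $\e(\gamma)=-1$, \eqref{eq:pair} gives
$W_j(-1,-1)=-W_j^*$.  So $\tr(\Psi^*H_j\Psi)=0$ for $j\notin S$, and for $j\in S$ we
may replace $H_j$ by
\[
b_jW_j-\overline{b_j}\,W_j^*,\qquad
|b_j|=\frac1{2\pi}\cdot\frac1{2^j\sin(\pi2^{-j-1})}\ge\frac1{\pi^2}.
\]
By \eqref{eq:comm}, $W_jW_i=\e(-\gamma2^{j-i})W_iW_j$ for $i>j$, and therefore
\[
\frac{\tr(\Psi^*W_j\Psi)}{\|\Psi\|_2^2}
=\frac{\overline{\lambda_j}}2\prod_{i\in S,\ i>j}\frac{1+\e(-\gamma2^{j-i})}2 .
\]
The modulus of this number is at least
$\frac12\prod_{h\ge1}|\cos(\pi\gamma4^{-h})|$.  That is bounded below by an
absolute constant $c_2>0$, because $\dist(\gamma4^{-h},\ZZ)$ is at most
$\frac124^{-h}$ for $h\le\ell$ and at most $\frac324^{\ell-h}\le\frac38$ for
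$h>\ell$.  Choose $\lambda_j$ so that $-\ii b_j\tr(\Psi^*W_j\Psi)>0$.  Then
\eqref{eq:first} gives
\begin{equation}\label{eq:gain}
\operatorname{Re}\tr(\Psi^*Y\Psi)\ge\big(1+c_2\pi^{-2}\omega|S|-\epsilon^2\big)\|\Psi\|_2^2,
\qquad \omega|S|\ge\frac\epsilon{32}-o(1).
\end{equation}

It remains to insert the two projections.  Each $W_A$ shifts $\sigma$ by at most
$2\gamma2^{-m/4}$, so $\mathbf 1_\cC(\partial)\Psi=\Psi$ for large $m$.  It shifts
$t$ by at most $4\gamma2^{m/2}$, and the convolution kernel of $P$ has $\ell^2$
norm at most $1$ and is bounded by $1/|t|$.  Hence
$\|(\Id-Q)W_APQ\|_2^2\le4\gamma2^{m/2}+\cO(m)$, and
\[
\|(\Id-Q)\Psi\|_2^2=\cO\big(2^{|S|}\,m\,2^{m/2}\big)=\cO(m\,2^{5m/8})=o(d).
\]
Thus $\|\Op(a_m)\|\,\|\Psi\|_2^2\ge|\tr(\Psi^*YQ\Psi)|\ge|\tr(\Psi^*Y\Psi)|-o(d)$.
Together with \eqref{eq:gain} and Lemma~\ref{lem:slice} this proves the lemma.
\end{proof}

\begin{theorem}[Worst-case resolution]\label{thm:norm}
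Let $0<\Omega\le\pi$.  Then $\|G-\Pi\|\le4(e^{\Omega n/2}-1)$.  If
$\liminf\Omega n>0$, then $\liminf\|G\|>1$.  Hence $\|G-\Pi\|\to0$ if and only if
$\Omega n\to0$.
\end{theorem}
\begin{proof}
The expansion used for \eqref{eq:first} gives
$\|\Op(a_n)-\Op(1)\|\le e^{\Omega n/4}-1$.  As $\|\Op(1)\|\le1$, each quadrant
contributes at most $e^{\Omega n/2}-1$ to $\|G-\Pi\|$.

Suppose that $\Omega n\ge c_0>0$.  Let $m=\lfloor n/3\rfloor$, fix
$0<\epsilon<\min(1,c_1,c_0/8)$, and let $\omega_0$ be a frequency as in
Lemma~\ref{lem:riesz}.  One exists for large $n$, since consecutive values of
$4^\ell+\frac12$ have ratio at most $4$, and it satisfies $\omega_0\le\Omega/2$.
Let $u$ be a top unit eigenvector of $X^m_{\omega_0}$, extended by zero to $[N]$,
and let $f(i,t)=N^{-1/2}e^{\ii\omega_0i}u(t)$.  By \eqref{eq:saw}, $X^m_\omega$ is
the leading principal submatrix of $X^n_\omega$.  Keeping only one quadrant,
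\[
\|G\|\ge\langle Gf,f\rangle\ge\int_{|\omega|\le\Omega}\mathcal F_N(\omega-\omega_0)\,
\langle X^m_\omega u,u\rangle\,\frac{d\omega}{2\pi},
\]
where $\mathcal F_N$ is the Fej\'er kernel.  All but $o(1)$ of its mass lies in
$|\omega-\omega_0|\le N^{-3/4}$, and this interval is contained in
$[0,\Omega]$ for large $n$.  The entries of $X^m_\omega$ have derivatives
$\cO(2^m)$ in $\omega$, so on this interval
$\|X^m_\omega-X^m_{\omega_0}\|=\cO(4^mN^{-3/4})=o(1)$.  Therefore
$\liminf\|G\|\ge(1+c_1\epsilon-\epsilon^2)^2>1$.  Since $\|\Pi\|\le1$, the last
assertion follows by passing to subsequences.
\end{proof}

\section{Discussion}\label{sec:disc}

The ADRT has two resolution limits.  It acts like the Radon transform on every
image at wavelengths much longer than $\log N$ pixels, and on a typical image at
wavelengths much longer than $\sqrt{\log N}$ pixels.  These are the orders of the
maximal and the typical deviation of the digital lines \cite{KE21,SK23}, so
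neither deviation is cancelled by backprojection.  The shape of the spectrum at
the second limit is governed by finer information, the phases \eqref{eq:comm} by
which the levels fail to commute.

The effect comes from the accumulation of errors over the levels.  For the
rounded lines $\lfloor st/(N-1)+\frac12\rfloor$, which are also sampled at
integers, the proof of Lemma~\ref{lem:slice} gives a symbol $a=1+\cO(\Omega)$.
By \eqref{eq:HS}, $\|K[a]-K[1]\|_2^2=o(d)$ for every sequence $\Omega\to0$, so
these lines have no such transition.

The limit laws are asymptotic, and we have not estimated their rate of
convergence.  They do not cover a fixed cutoff $\Omega$, and they say nothing
about $o(d)$ outlying eigenvalues.  In particular they do not determine the
smallest singular value of the ADRT.  Two questions are left by
Theorem~\ref{thm:freq}.  The first is whether $\|X^n_\omega\|$ converges to the
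upper edge of $\nu_c$ for almost every $\vartheta$.  The second is to identify
the limit when $\vartheta$ is rational but not dyadic, where the phases between
distant levels are periodic.

\end{document}
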